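\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Van}{Van}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\K}{\mathcal{K}}

\title{The probability that the closed-form estimator for the multivariate GARCH(1,1) model exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closed-form estimator of \citet{SP} solves a palindromic matrix equation, which in a finite sample may have no admissible solution. We determine how often this happens when $d$ series without conditional heteroskedasticity are observed $n$ times. Let $p=d(d+1)/2$. If $d\to\infty$ and $n/(d^7\log d)\to\infty$, the estimator exists with probability $\exp(-p^2\sqrt{\pi/(32n)})+o(1)$. The critical sample size is thus of order $d^8$, the square of the number of parameters. The proof rests on a limit theorem for random pencils: the distance from a real Gaussian pencil of order $p$ to the nearest pencil with a unimodular eigenvalue, multiplied by $p$, is asymptotically exponential with rate $\sqrt{\pi/8}$.
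\end{abstract}

\section{Introduction}

A moment estimator is available only when the sample moments can be matched by the model. \citet{SP}, extending the scalar method of \citet{LK}, estimate the unrestricted multivariate GARCH(1,1) from three autocovariances, and recommend the result as a starting value for large models. They point out that the method breaks down when a certain palindromic matrix polynomial has eigenvalues on the unit circle. They associate this with short samples and with processes close to non-invertibility.

In this paper we ask how long the sample must be, as a function of the number $d$ of series. We treat the benchmark case of independent observations, in which the spectral density to be factored is constant. A sample of size $n\gg d^4$ then suffices to estimate the standardized autocovariances accurately in Frobenius norm. We show that the estimator nevertheless needs $n$ of order $d^8$ in order to exist, and we find the limiting probability throughout the transition. The limit is the same for Gaussian, Laplace and Student noise with eight moments.

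The breakdown itself is well documented. \citet{BPSS} give a numerical method that perturbs the equation until it becomes solvable. In subspace identification the same phenomenon is known as loss of positive realness; \citet{LP} explain why it occurs, and \citet{DLM} exhibit it by simulation. To our knowledge, neither its probability nor its dependence on the dimension has been determined before.

We reduce the question to the smallest singular value of a Gaussian pencil $zX-Y$, minimized over $\abs z=1$. This is the distance to ill-posedness that governs the spectral dichotomy algorithm of \citet{BDG}, and its limit law appears to be new as well. For a single Gaussian matrix the corresponding law is due to \citet{E88}. For scalar random polynomials, \citet{YZ} prove an exponential law for the minimum modulus, and \citet{MS} a Poisson law for the roots nearest to the circle. For pencils one must also control the condition numbers of the eigenvalues. The limit law of one such number was found by \citet{BD} and \citet{F} for complex Gaussian matrices, by \citet{D} for the complex spherical ensemble, and by \citet{O} for non-real eigenvalues of real matrices. \citet{BD} also compute correlations of pairs. Here we need, and prove, the joint limit law of any fixed number of them for a real pencil.

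\section{Framework}

The unrestricted GARCH(1,1) model for $y_t\in\mathbb R^d$ is
\[
y_t=H_t^{1/2}\epsilon_t,\qquad \vech(H_t)=c+Ax_{t-1}+B\vech(H_{t-1}),\qquad x_t=\vech(y_ty_t^T)\in\mathbb R^p,
\]
with $p=d(d+1)/2$. Let $\hat h$ be the mean of $x_1,\dots,x_n$, and
\[
\hat M_k=\frac1{n-k}\sum_{t=1}^{n-k}(x_{t+k}-\hat h)(x_t-\hat h)^T,\qquad k=0,1,2.
\]
The procedure of \citet{SP} computes
\[
\hat\Phi=\hat M_2\hat M_1^{-1},\qquad
\hat\Gamma_0=\hat M_0-\hat M_1\hat\Phi^T-\hat\Phi\hat M_1^T+\hat\Phi\hat M_0\hat\Phi^T,\qquad
\hat\Gamma_1=\hat M_1-\hat\Phi\hat M_0 .
\]
It then uses the eigenpairs of the palindromic polynomial
\begin{equation}\label{pep}
z^2\hat\Gamma_1+z\hat\Gamma_0+\hat\Gamma_1^T
\end{equation}
to solve
\begin{equation}\label{fact}
\hat\Gamma_0=\hat\Sigma+\hat B\hat\Sigma\hat B^T,\qquad \hat\Gamma_1=-\hat B\hat\Sigma ,
\end{equation}
and returns $\hat B$, $\hat A=\hat\Phi-\hat B$ and $\hat c=(I-\hat\Phi)\hat h$. We say that the estimator \emph{exists} if $\hat M_0$ and $\hat M_1$ are invertible and \eqref{fact} has a real solution with $\hat\Sigma$ positive definite and $\hat B$ of spectral radius less than one.

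We work under three assumptions.
\begin{enumerate}
\item $H_t=H$ is a constant positive definite matrix.
\item The entries of the vectors $\epsilon_t$ are i.i.d., with a law that does not depend on $d$. This law has mean zero, variance one, a finite eighth moment, and a positive continuous density $\varphi$ such that $s^4\varphi(s)$ and $s^4\varphi(-s)$ are non-increasing for large $s$.
\item $d\to\infty$ and $n/(d^7\log d)\to\infty$.
\end{enumerate}
Assumption~2 covers the Gaussian and Laplace laws, and Student laws with more than eight degrees of freedom. The other two assumptions are discussed in Section~\ref{sec:scope}.

We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $C$ for constants independent of $d$ and $n$. A \emph{Gaussian matrix} has independent real $N(0,1)$ entries. A \emph{Gaussian pencil} is $zX-Y$, with $X$ and $Y$ independent Gaussian matrices. To \emph{reweight} a law by a function means to multiply it by that function and normalize.

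\section{Existence of the closed-form estimator}

\subsection{A norm criterion}

Let $\hat\Gamma(z)=\hat\Gamma_0+z\hat\Gamma_1+\bar z\hat\Gamma_1^T$ for $\abs z=1$. Equations \eqref{fact} state that $\hat\Gamma(z)=(I-z\hat B)\hat\Sigma(I-z\hat B)^*$. By the matrix Fej\'er--Riesz theorem, a solution of the required kind exists if and only if $\hat\Gamma(z)$ is positive definite on the whole circle; see \citet{ERR}.

\begin{lemma}\label{criterion}
Let $\hat M_0$ and $\hat M_1$ be invertible, let $\hat\Delta=\hat M_2-\hat M_1\hat M_0^{-1}\hat M_1$, and let $\abs z=1$. Then $\hat\Gamma(z)$ is positive definite if and only if $\hat M_1-z\hat\Delta$ is invertible and
\begin{equation}\label{crit}
\norm{\hat M_0^{-1/2}\hat M_1(\hat M_1-z\hat\Delta)^{-1}\hat M_1\hat M_0^{-1/2}}<1 .
\end{equation}
\end{lemma}
\begin{proof}
Put $F=I+z\hat\Gamma_1\hat M_0^{-1}=(\hat M_1-z\hat\Delta)\hat M_1^{-1}$. Expanding the product gives
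\begin{equation}\label{difference}
\hat\Gamma(z)=F\hat M_0F^*-\hat M_1\hat M_0^{-1}\hat M_1^T .
\end{equation}
For square matrices, $UU^*-VV^*$ is positive definite exactly when $U$ is invertible and $\norm{U^{-1}V}<1$.
\end{proof}

Accordingly, we define
\[
\K(X,Y)=\max_{\abs z=1}\norm{X(zX-Y)^{-1}X},\qquad
\delta(X,Y)=\min_{\abs z=1}\sigma_{\min}(zX-Y),
\]
with $\K=\infty$ when $\delta=0$.

\subsection{Asymptotic properties}

An invertible affine transformation of $x_t$ changes $\hat\Gamma(z)$ by a congruence, so it affects neither existence nor the eigenvalues of \eqref{pep}. Under Assumptions~1--2 we may therefore \emph{standardize} $x_t$, taking as its coordinates
\begin{equation}\label{standard}
\epsilon_{ti}\epsilon_{tj}\quad(i<j),\qquad (\epsilon_{ti}^2-1)/\sigma,\qquad\text{where }\sigma^2=E\epsilon_{ti}^4-1 .
\end{equation}
Then $x_t$ has mean zero and identity covariance. The following lemma is proved in Appendix~\ref{app:proofs}.

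\begin{lemma}\label{coupling}
Under Assumptions 1--3, the standardized data can be coupled with independent Gaussian $p\times p$ matrices $X,Y$ so that
\[
\norm{\hat M_0-I}=o_P(1),\qquad \norm{\sqrt n\,\hat M_1-X}+\norm{\sqrt n\,\hat\Delta-Y}=o_P(1/p).
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{main}
Under Assumptions 1--3,
\begin{equation}\label{law}
P(\text{the estimator exists})=\exp\left(-p^2\sqrt{\frac{\pi}{32\,n}}\right)+o(1).
\end{equation}
The probability that \eqref{pep} has no unimodular eigenvalue satisfies the same formula. In particular, both probabilities tend to one if and only if $n/d^8\to\infty$, and to zero if and only if $n/d^8\to0$.
\end{theorem}
\begin{proof}
We use Theorem~\ref{pencil} and Lemma~\ref{resolvent} of the next section. We have $\norm X=O_P(\sqrt p)$ and $\norm{X^{-1}}=O_P(\sqrt p)$ \citep{E88}. By Lemma~\ref{coupling}, $\hat M_0$ and $\hat M_1$ are therefore invertible with probability tending to one.

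By Theorem~\ref{pencil}, $\max_{\abs z=1}\norm{(zX-Y)^{-1}}=O_P(p)$. A perturbation of $X$ and $Y$ of size $o_P(1/p)$ thus changes this inverse by $o_P(p)$, uniformly in $z$, and changes $\K$ by $o_P(p^2)$. Since $p^2/\K(X,Y)=O_P(1)$, the maximum over $z$ of the left side of \eqref{crit} is
\[
(1+o_P(1))\,\K(X,Y)/\sqrt n .
\]
Hence the estimator exists when $(1+o_P(1))\,p^2/\K(X,Y)>p^2/\sqrt n$, and fails otherwise. The left side converges in distribution to an exponential variable with rate $\sqrt{\pi/32}$. The limit is continuous, so the distribution functions converge uniformly, and \eqref{law} follows.

At the single point $z=i$, Lemma~\ref{resolvent} shows that the left side of \eqref{crit} is $O_P(p^{3/2}/\sqrt n)=o_P(1)$. So $\hat\Gamma(i)$ is positive definite with probability tending to one. On this event, positivity fails somewhere on the circle if and only if $\det\hat\Gamma(z)$ vanishes somewhere on it.
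\end{proof}

The table lists the sample sizes at which the exponential in \eqref{law} equals $0.5$ and $0.95$. These are values of the limit formula; we do not prove a rate of convergence.
\begin{center}
\begin{tabular}{rrrrr}
\toprule
$d$ & $p$ & parameters & $n$ for $0.5$ & $n$ for $0.95$\\
\midrule
5 & 15 & 465 & $1.0\cdot10^4$ & $1.9\cdot10^6$\\
10 & 55 & 6105 & $1.9\cdot10^6$ & $3.4\cdot10^8$\\
20 & 210 & 88410 & $4.0\cdot10^8$ & $7.3\cdot10^{10}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Gaussian pencils and the unit circle}

In this section $S(z)=zX-Y$ is a Gaussian pencil of order $p$. We state the limit theorem and three lemmas, and then combine the lemmas. Their proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{pencil}
For every $t\ge0$, as $p\to\infty$,
\[
P\bigl(p\,\delta(X,Y)>t\bigr)\to e^{-t\sqrt{\pi/8}},\qquad
P\bigl(p^2/\K(X,Y)>t\bigr)\to e^{-t\sqrt{\pi/32}} .
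\]
\end{theorem}

The scale $p^2$ has a simple origin. The eigenvalue nearest to the circle is at distance of order $1/p$ from it, and the residue of $XS(z)^{-1}X$ there has norm of order $p$.

Almost surely $X$ is invertible and all eigenvalues are simple. For an eigenvalue $\lambda$, let $r,\ell$ be unit vectors with $S(\lambda)r=0$ and $\ell^*S(\lambda)=0$. The residue of $S(z)^{-1}$ at $\lambda$ is $R_\lambda=r\ell^*/(\ell^*Xr)$. We set
\[
g_\lambda=\abs{\ell^*Xr},\qquad q_\lambda=\norm{Xr}\,\norm{X^T\ell}/p,
\]
so that $\norm{R_\lambda}=1/g_\lambda$ and $\norm{XR_\lambda X}=pq_\lambda/g_\lambda$. We denote the open upper half-plane by $\Cp$.

\begin{lemma}\label{resolvent}
For non-real $z$, $\eta>0$ and Borel sets $\Omega\subset\Cp$,
\[
P\bigl(\norm{S(z)^{-1}}>1/\eta\bigr)\le\frac{5p\eta^2}{\abs{\im z}},\qquad
E\sum_{\lambda\in\Omega}g_\lambda^{-2}\le 2p\int_\Omega\frac{d^2z}{\im z}.
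\]
\end{lemma}

Call a function of $S$ \emph{invariant} if it is unchanged by $S\mapsto O_1SO_2$ for all orthogonal $O_1,O_2$. The correlation functions $\rho_k$ and the conditional expectations $E_{\boldsymbol\lambda}$, where $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_k)$, are defined by
\begin{equation}\label{palm}
E\sum_{\boldsymbol\lambda}F(\boldsymbol\lambda,S)=\int_{\Cp^k}\rho_k(\boldsymbol\lambda)\,E_{\boldsymbol\lambda}F(\boldsymbol\lambda,S)\,d\boldsymbol\lambda .
\end{equation}
Here $F\ge0$ is invariant, and the sum runs over ordered $k$-tuples of distinct eigenvalues in $\Cp$.

\begin{lemma}\label{locations}
We have $\rho_1\le p$ and $\rho_2\le p^2$. For fixed $k$, the functions $p^{-k}\rho_k$ are uniformly bounded on compact subsets of $\Cp^k$. If $\lambda_1,\dots,\lambda_k$ converge to distinct unimodular points of $\Cp$, then $p^{-k}\rho_k(\boldsymbol\lambda)\to(4\pi)^{-k}$.
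\end{lemma}

Near the circle we use the coordinates
\begin{equation}\label{coords}
\lambda=(1+u/p)e^{i\theta},\qquad 0<\theta<\pi,\qquad d^2\lambda=p^{-1}(1+u/p)\,du\,d\theta .
\end{equation}

\begin{lemma}\label{marks}
Fix $k$. For almost every $(u_j,\theta_j)_{j\le k}$ the following holds under $E_{\boldsymbol\lambda}$, with $\lambda_j$ given by \eqref{coords}. The variables $2g_{\lambda_1}^2,\dots,2g_{\lambda_k}^2$ converge jointly in distribution to independent variables with density $se^{-s}$ on $(0,\infty)$, and $q_{\lambda_j}\to1/2$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{pencil}]
Let $\omega=p^{-7/10}$ and $\mathcal A=\{w:1-\omega\le\abs w\le1+\omega\}$. For $\abs z=1$, let $D_z\subset\mathcal A$ be the closed disc with center $z$ and radius $\omega$.

\emph{Step 1: only nearby poles matter.} For $\lambda\in D_z$, the mean of $(w-\lambda)^{-1}$ over $w\in D_z$ is $(\bar z-\bar\lambda)/\omega^2$. Applying the mean value property to the holomorphic part of $S^{-1}$, we get
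\begin{equation}\label{mean}
S(z)^{-1}=\frac1{\pi\omega^2}\int_{D_z}S(w)^{-1}d^2w+\sum_{\lambda\in D_z}\frac{R_\lambda}{z-\lambda}\left(1-\frac{\abs{z-\lambda}^2}{\omega^2}\right).
\end{equation}
Lemma~\ref{resolvent} gives $E\norm{S(w)^{-1}}^{3/2}\le C(p/\abs{\im w})^{3/4}$, hence $E\int_{\mathcal A}\norm{S^{-1}}^{3/2}\le Cp^{3/4}\omega$. By Jensen's inequality, the first term of \eqref{mean} is bounded in norm, for all $z$ at once, by
\[
\left(\frac1{\pi\omega^2}\int_{\mathcal A}\norm{S^{-1}}^{3/2}\right)^{2/3}=O_P(p^{1/2}\omega^{-2/3})=O_P(p^{29/30}).
\]

\emph{Step 2: the poles are isolated.} The real eigenvalues have density $O(\sqrt p)$ \citep{EKS}. Together with Lemma~\ref{locations}, this shows that the expected number of eigenvalues within $3\omega$ of $\pm1$ is $O(\sqrt p\,\omega+p\omega^2)=o(1)$. The expected number of pairs in $\mathcal A\cap\Cp$ at distance at most $2\omega$ is $O(p^2\omega^3)=o(1)$. So, with probability tending to one, the sum in \eqref{mean} has at most one term for every $z$.

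The norm of that term is largest at $z=\lambda/\abs\lambda$. Using conjugation symmetry and $\norm X^2=O_P(p)$, we obtain
\begin{equation}\label{maxima}
\frac1{p\delta}=\max_\lambda\frac{c_\lambda}{\abs{u_\lambda}g_\lambda}+o_P(1),\qquad
\frac{\K}{p^2}=\max_\lambda\frac{c_\lambda q_\lambda}{\abs{u_\lambda}g_\lambda}+o_P(1).
\end{equation}
Here $c_\lambda=1-u_\lambda^2/(p\omega)^2\in[0,1]$, and from now on $\lambda$ ranges over the eigenvalues in $\mathcal A\cap\Cp$.

\emph{Step 3: truncation.} Let $m_p=\min_\lambda\abs{u_\lambda}g_\lambda$. The indicator of $\abs u g\le t$ is at most $\min(1,t^2u^{-2}g^{-2})$. By Lemmas~\ref{resolvent} and~\ref{locations}, the eigenvalues with $\abs{u_\lambda}g_\lambda\le t$ therefore have intensity at most
\[
C\min\left(1,\frac{t^2}{u^2\sin\theta}\right)du\,d\theta .
\]
The integral of this bound over $\mathbb R\times(0,\pi)$ is $O(t)$, so $1/m_p=O_P(1)$. Let $\Omega_L=[-L,L]\times[1/L,\pi-1/L]$. For fixed $t$, the probability that such an eigenvalue lies outside $\Omega_L$ tends to zero as $L\to\infty$, uniformly in $p$.

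When there is none, the eigenvalues outside $\Omega_L$ contribute at most $1/t$ and $\norm X^2/(pt)$ to the two maxima in \eqref{maxima}. Inside $\Omega_L$ we have $c_\lambda\to1$. Moreover, the expected number of eigenvalues in $\Omega_L$ with $\abs{q_\lambda-1/2}>\eta$ tends to zero for each $\eta>0$, by Lemma~\ref{marks} and dominated convergence. Letting $p$, $L$ and $t$ tend to infinity in this order, we find
\begin{equation}\label{reduced}
\frac1{p\delta}=\frac1{m_p}+o_P(1),\qquad \frac{\K}{p^2}=\frac1{2m_p}+o_P(1).
\end{equation}

\emph{Step 4: the Poisson limit.} Let $g>0$ be such that $2g^2$ has density $se^{-s}$; then $E[1/g]=\sqrt{\pi/2}$. Consider the number of eigenvalues in $\Omega_L$ with $\abs{u_\lambda}g_\lambda\le t$. By \eqref{palm}, Lemmas~\ref{locations} and~\ref{marks}, and dominated convergence, its $k$th factorial moment tends to $\mu_L^k$, where
\[
\mu_L=\frac1{4\pi}\int_{\Omega_L}P(\abs u g\le t)\,du\,d\theta .
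\]
This number is therefore asymptotically Poisson with mean $\mu_L$. As $L\to\infty$,
\[
\mu_L\to\frac1{4\pi}\cdot\pi\cdot2t\,E[1/g]=t\sqrt{\pi/8}.
\]
With the truncation of Step~3 this gives $P(m_p>t)\to e^{-t\sqrt{\pi/8}}$, and \eqref{reduced} completes the proof.
\end{proof}

\section{Scope of the results}\label{sec:scope}

\subsection{Identified models}

Under Assumption~1 we have $A=0$, and $B$ is not identified. Excluding this case does not remove the difficulty. Take Gaussian noise, fix $b\in(0,1)$, and consider for $0<a<1-b$ the stationary solution of
\[
H_t=(1-a-b)I+a\,y_{t-1}y_{t-1}^T+bH_{t-1}.
\]
Its first autocovariance $M_1$ is invertible, and the population version of \eqref{pep} has only the eigenvalues $b$ and $1/b$. We have $H_t-I=a\sum_{j\ge1}b^{j-1}(y_{t-j}y_{t-j}^T-I)$, so $E\norm{H_t-I}\le a(d+1)/(1-b)$. For fixed $d$ and $n$, the sample moments thus converge in probability, as $a\to0$, to those obtained with $H_t=I$.

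It follows that Lemma~\ref{coupling}, and with it \eqref{law}, remains true if $a=a_d>0$ tends to zero fast enough. Hence existence cannot be guaranteed with $n$ of order $d^8$ uniformly over identified models, even among those that stay far from non-invertibility. We make no claim about models whose GARCH effects are strong in every direction.

\subsection{Size of the violation}

By \eqref{difference} and Lemma~\ref{coupling}, the negative eigenvalues of $\hat\Gamma(z)$ are $O_P(p/n)$ in standardized coordinates. A small correction of $\hat\Gamma_0$, of the kind sought by \citet{BPSS}, is therefore enough to restore solvability. Theorem~\ref{main} says how often it is needed. Stationarity and positivity of the fitted model are further requirements, so \eqref{law} is only an upper bound for the probability that all three hold.

\subsection{Shorter samples}

Assumption~3 contains the whole transition, and is needed only for the Gaussian approximation of the sample moments. We expect that the probability of existence also tends to zero when $n=O(d^7\log d)$, but we have not proved this.

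\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{coupling}}

Let $W$ be a centered random vector. Suppose that a random matrix $\mathcal T$ satisfies $E[Wf(W)]=E[\mathcal T\nabla f(W)]$ for smooth $f$ with bounded gradient, so that $E[\mathcal T\mid W]$ is a Stein kernel. Let $Z$ be an independent standard Gaussian vector. Then, for $0<\eta<1$, the relative entropy satisfies
\begin{equation}\label{entropy}
\mathrm{KL}\bigl(\sqrt{1-\eta^2}\,W+\eta Z\,\big\|\,Z\bigr)\le E\norm{\mathcal T-I}_F^2\,\log(1/\eta).
\end{equation}
This follows by integrating the Fisher information bound (2.17) of \citet{LNP} in their identity (2.13). They assume that $W$ has a density. This is removed by first running the Ornstein--Uhlenbeck flow for a short time, which does not increase the Stein discrepancy. Entropy bounds were used in a similar way for Wishart matrices by \citet{BG}.

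\emph{Step 1: a kernel for $x_t$.} Put
\[
\psi_1(s)=\frac1{\varphi(s)}\int_s^\infty v\,\varphi(v)\,dv,\qquad
\psi_2(s)=\frac1{\varphi(s)}\int_s^\infty(v^2-1)\varphi(v)\,dv .
\]
Both integrands have total integral zero, and Assumption~2 gives $\abs{\psi_j(s)}\le C(1+\abs s^3)$. To the two kinds of coordinate $x_{t\alpha}$ in \eqref{standard} we attach, respectively, the vectors
\[
\tau_{t\alpha}=\epsilon_{tj}\,\psi_1(\epsilon_{ti})\frac{\partial x_t}{\partial\epsilon_{ti}},\qquad
\tau_{t\alpha}=\sigma^{-1}\psi_2(\epsilon_{ti})\frac{\partial x_t}{\partial\epsilon_{ti}} .
\]
Integration by parts in $\epsilon_{ti}$ gives $E[x_{t\alpha}f(x_t)]=E[\tau_{t\alpha}^T\nabla f(x_t)]$. Since $\norm{\partial x_t/\partial\epsilon_{ti}}\le C\norm{\epsilon_t}$ and eighth moments are finite, we have $E\norm{\tau_{t\alpha}}^2\le Cd$ and $E\norm{x_t}^4\le Cp^2$.

\emph{Step 2: a kernel for the moments.} Set $x_t=0$ for $t\notin\{1,\dots,n\}$, let $v_t^T=(1,x_{t-1}^T,x_{t-2}^T)$, and let
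\[
W=[w,\ W_1,\ W_2]=n^{-1/2}\sum_{t=1}^nx_tv_t^T .
\]
We regard $W$ as a vector with coordinates $W_{\alpha\beta}$. In the $t$th term of $E[W_{\alpha\beta}f(W)]$, apply Step~1 to $x_t$ with the other observations fixed. This yields a matrix $\mathcal T$ whose row $(\alpha,\beta)$, arranged like $W$, is
\[
\frac1n\sum_{t=1}^nv_{t\beta}\Bigl(\tau_{t\alpha}v_t^T+[0,\ x_{t+1}\tau_{t\alpha}^T,\ x_{t+2}\tau_{t\alpha}^T]\Bigr).
\]
Taking $f$ linear shows that $E\mathcal T$ is the covariance of $W$, which is diagonal with entries $1$, $1-1/n$ and $1-2/n$. Terms whose times differ by more than four are independent. The expected squared norms of the terms at time $t$, summed over $\alpha$ and $\beta$, are at most $C\cdot pd\cdot p^2$. Hence
\[
E\norm{\mathcal T-I}_F^2\le Cdp^3/n\le Cd^7/n .
\]
Take $\eta=p^{-3}$ in \eqref{entropy}. The right side tends to zero by Assumption~3. By Pinsker's inequality, we can couple $W$ with a Gaussian matrix $[\gamma,G_1,G_2]$ so that their difference has Frobenius norm $O_P(\eta p)=O_P(p^{-2})$.

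\emph{Step 3: the nonlinear terms.} A second moment computation gives $\norm{\hat M_0-I}_F=O_P(p/\sqrt n)$. Expanding the definition of $\hat M_k$ gives
\[
\sqrt n\,\hat M_k=W_k-n^{-1/2}ww^T+O_P(p/n),\qquad k=1,2 .
\]
Define
\[
X'=G_1-n^{-1/2}\gamma\gamma^T,\qquad Y'=G_2-n^{-1/2}(\gamma\gamma^T+X'^2).
\]
Since $\norm{X'}=O_P(\sqrt p)$, the matrices $\sqrt n\,\hat M_1-X'$ and $\sqrt n\,\hat\Delta-Y'$ have norm $O_P(p^{-2}+p^2/n)=o_P(1/p)$.

Given $\gamma$, the matrix $X'$ is a Gaussian matrix shifted by a matrix of Frobenius norm $O_P(p/\sqrt n)$. Given $(\gamma,G_1)$, the same holds for $Y'$, with a shift $O_P(p^{3/2}/\sqrt n)$. Both shifts tend to zero, so $(X',Y')$ is within $o(1)$ in total variation of a pair $(X,Y)$ of independent Gaussian matrices. We couple the two pairs so that they agree with probability tending to one. \qed

\subsection*{Proof of Lemma~\ref{resolvent}}

The first part follows the method of \citet{SST}, and the second the pseudospectral area argument used by \citet{BGKS}.

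Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^p$. The real or the imaginary part of a complex unit vector $v$ has norm at least $1/\sqrt2$, so $P(\abs{v^*\zeta}\ge1/2)\ge2/5$. Taking for $v$ a leading right singular vector of $S(z)^{-1}$, we get
\[
\tfrac25P\bigl(\norm{S(z)^{-1}}>1/\eta\bigr)\le P\bigl(\norm{S(z)^{-1}\zeta}>1/(2\eta)\bigr).
\]
By orthogonal invariance, $\norm{S(z)^{-1}\zeta}$ is distributed as $\norm\zeta\,\norm{S(z)^{-1}e_1}=\norm\zeta/\abs\xi$. Here $\xi=\sum_j\nu_j(zX_{1j}-Y_{1j})$, and $\nu$ is a unit null vector of the last $p-1$ rows of $S(z)$.

As a vector in $\mathbb R^2$, the $j$th term of $\xi$ has, given $\nu$, a covariance matrix with determinant $\abs{\nu_j}^4(\im z)^2$. By Minkowski's determinant inequality, the conditional density of $\xi$ is at most $1/(2\pi\abs{\im z})$. Thus $P(\abs\xi<2\eta\norm\zeta)\le2p\eta^2/\abs{\im z}$, which proves the first bound.

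As $\eta\to0$, the set where $\norm{S(z)^{-1}}>1/\eta$ contains disjoint discs of radii $(1+o(1))\eta/g_\lambda$ about the eigenvalues. For open $\Omega$, Fatou's lemma and the first bound give $\pi E\sum_{\lambda\in\Omega}g_\lambda^{-2}\le5p\int_\Omega d^2z/\im z$. Outer regularity extends this to Borel sets. \qed

\subsection*{Proof of Lemma~\ref{locations}}

The Pfaffian form of $\rho_k$ is due to \citet{FM}, in other coordinates. We derive it by a partial Schur decomposition, as in \citet{E97}, because we also need the conditional law. Let $m=2k$ and $N=p-m$.

\emph{Step 1: deflation.} An eigenvalue in $\Cp$ corresponds to a pair of real planes $\mathcal V,\mathcal W$ with $X\mathcal V\subset\mathcal W$ and $Y\mathcal V\subset\mathcal W$, on which the pencil has non-real eigenvalues. In adapted orthonormal bases, $S$ is block upper triangular, with diagonal blocks $S_1=zX_1-Y_1$ of order two and $S_*=zX_*-Y_*$.

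The vanishing of the lower left blocks imposes $4(p-2)$ equations on $(\mathcal V,\mathcal W)$, and their derivative is
\[
(K,K')\mapsto(X_*K-K'X_1,\ Y_*K-K'Y_1).
\]
The substitution $K''=K'X_1-X_*K$ shows that its determinant has modulus $\abs{\det X_1}^{p-2}\abs{\det S_*(\lambda)}^2$. The Grassmannian of planes has volume $(2\pi)^{p-2}/(p-2)!$, and the Gaussian density of the lower left blocks at zero is $(2\pi)^{-2(p-2)}$. The Kac--Rice formula therefore gives
\[
E\sum_{\lambda\in\Cp}F=\frac1{(p-2)!^2}\,E'\bigl[\abs{\det X_1}^{p-2}\abs{\det S_*(\lambda_1)}^2F\bigr].
\]
Here $E'$ refers to a block upper triangular Gaussian pencil. It is restricted to the event that $S_1$ has an eigenvalue $\lambda_1\in\Cp$.

Apply this identity $k$ times. We obtain diagonal blocks $S_1,\dots,S_k$ of order two, and a last block $S_*$ of order $N$. Since $\det S_j(z)=\det X_j\,(z-\lambda_j)(z-\bar\lambda_j)$, the resulting weight is
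\begin{equation}\label{weight}
\prod_{j=1}^k\frac{\abs{\det X_j}^{p-2}\,\abs{\det S_*(\lambda_j)}^2}{(p-2j)!^2}\ \prod_{i<j}\abs{\lambda_i-\lambda_j}^2\abs{\lambda_i-\bar\lambda_j}^2 .
\end{equation}

\emph{Step 2: a block of order two.} Write
\begin{equation}\label{block}
S_j(z)=G(I+\Lambda\Lambda^T)^{-1/2}(zI-\Lambda),\qquad
\Lambda=\begin{bmatrix}\re\lambda+s_1&s_2+\beta\\ s_2-\beta&\re\lambda-s_1\end{bmatrix},
\end{equation}
where $s\in\mathbb R^2$, $y=\im\lambda$ and $\beta=\pm(y^2+\norm s^2)^{1/2}$. The Gaussian measure multiplied by $\abs{\det X_j}^{p-2}$ becomes
\[
(2\pi)^{-4}\abs{\det G}^pe^{-\norm G_F^2/2}\det(I+\Lambda\Lambda^T)^{-p/2-1}\,dG\,d\Lambda .
\]
We have $\det(I+\Lambda\Lambda^T)=(1+\abs\lambda^2)^2+4\norm s^2$, and $d\Lambda=4y\abs\beta^{-1}d^2\lambda\,ds$ for each sign of $\beta$. For a Gaussian matrix of order two, $E\abs{\det G}^p=p!$. Integrating out $G$ and $s$ leaves the density
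\[
\frac{(p-1)!}{\pi}(1+\abs\lambda^2)^{-p}\,\kappa_p(\lambda).
\]
Here $\kappa_p(\lambda)$ is the mean of $y/\abs\beta$ when $s$ has density proportional to $((1+\abs\lambda^2)^2+4\norm s^2)^{-p/2-1}$. Thus $\kappa_p\le1$, and $\kappa_p\to1$ locally uniformly on $\Cp$.

\emph{Step 3: the correlation functions.} Let $(z_1,\dots,z_m)=(\lambda_1,\bar\lambda_1,\dots,\lambda_k,\bar\lambda_k)$ and $\Van(z)=\prod_{a<b}(z_b-z_a)$. The last product in \eqref{weight} equals $\Van(z)/\prod_j(\bar\lambda_j-\lambda_j)$. Averaging over $S_*$ with formula \eqref{average} of Appendix~\ref{app:det}, we get
\begin{equation}\label{rho}
\rho_1(\lambda)=\frac{(p-1)\kappa_p(\lambda)}{\pi(1+\abs\lambda^2)^2},\qquad
\rho_k(\boldsymbol\lambda)=\prod_{j=1}^k\frac{\rho_1(\lambda_j)}{\bar\lambda_j-\lambda_j}\ \Pf\bigl[(z_b-z_a)c_{ab}^{\,p-2}\bigr]_{a,b\le m},
\end{equation}
where
\[
c_{ab}=\frac{1+z_az_b}{\sqrt{(1+\abs{z_a}^2)(1+\abs{z_b}^2)}},\qquad
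1-\abs{c_{ab}}^2=\frac{\abs{z_a-\bar z_b}^2}{(1+\abs{z_a}^2)(1+\abs{z_b}^2)} .
\]
The bound on compact sets follows from $\abs{c_{ab}}\le1$. When the $\lambda_j$ have distinct limits in $\Cp$, only the entries with $z_b=\bar z_a$ survive in the Pfaffian, which gives the stated limit. Finally,
\[
\frac{\rho_2(\lambda_1,\lambda_2)}{\rho_1(\lambda_1)\rho_1(\lambda_2)}
=1+\frac{\abs{\lambda_1-\lambda_2}^2\abs{c_{13}}^{2p-4}-\abs{\lambda_1-\bar\lambda_2}^2\abs{c_{14}}^{2p-4}}{4\im\lambda_1\im\lambda_2}\le1,
\]
because $\abs{\lambda_1-\lambda_2}\le\abs{\lambda_1-\bar\lambda_2}$ and $\abs{c_{13}}\le\abs{c_{14}}$. \qed

\subsection*{Proof of Lemma~\ref{marks}}

We keep the notation of the previous proof and assume that the $\theta_j$ are distinct. Let $\bar a$ be the index with $z_{\bar a}=\bar z_a$. By \eqref{weight}, under $E_{\boldsymbol\lambda}$ we may take $S$ block upper triangular with independent blocks. The blocks above the diagonal are Gaussian. The blocks $S_j$ have the form \eqref{block} with $\lambda=\lambda_j$, and $S_*$ is Gaussian reweighted by $\prod_j\abs{\det S_*(\lambda_j)}^2$.

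\emph{Step 1: the eigenvectors are nearly orthogonal.} In \eqref{block}, $G^TG$ is Wishart with $p+2$ degrees of freedom, and $s\to0$ in probability. So $G/\sqrt p$ and $\Lambda$ are within $o_P(1)$ of orthogonal matrices. Let $S_0=zX_0-Y_0$ be the leading part of $S$, of order $m$. Its blocks above the diagonal are $O_P(1)$, so $\sqrt{2/p}\,X_0$ and $\sqrt{2/p}\,Y_0$ are also within $o_P(1)$ of orthogonal matrices.

Let $r_a$ and $\alpha_a$ be unit right and left eigenvectors of $S_0$ for $z_a$, with $\alpha_{\bar a}=\bar\alpha_a$. The $z_a$ have distinct limits. Hence both families are asymptotically orthonormal, and
\begin{equation}\label{small}
\norm{X_0r_a}=(1+o_P(1))\sqrt{p/2},\qquad \abs{\alpha_a^*X_0r_a}=(1+o_P(1))\sqrt{p/2}.
\end{equation}
The right eigenvectors of $S$ are the vectors $r_a$ padded with zeros.

A Gaussian pencil has the same law as its transpose. By \eqref{palm}, transposition therefore preserves the conditional law of any given invariant function, for almost every $\boldsymbol\lambda$. Discarding a null set of $(u_j,\theta_j)$ for each $p$, we conclude that the unit \emph{left} eigenvectors $\ell_a$ of $S$ are asymptotically orthonormal, and that $\norm{X^T\ell_a}=(1+o_P(1))\sqrt{p/2}$. This proves $q_{\lambda_j}\to1/2$.

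\emph{Step 2: reduction to a fixed dimension.} Multiply $S$ on the left by an independent Haar orthogonal matrix. Then $S=[QS_0,\ \tilde S]$, with $(Q,\tilde S)$ independent of $S_0$. The law of this pair is that of a uniform $p\times m$ matrix $Q$ with orthonormal columns and an independent Gaussian $p\times N$ pencil $\tilde S$, reweighted by $\prod_j\abs{\det[Q,\tilde S(\lambda_j)]}^2$.

Each space $\ker\tilde S(z_a)^*$ has dimension $m$. Choose, as measurable functions of $\tilde S$, a real $p\times m^2$ matrix $J$ and complex $m^2\times m$ matrices $V_a$, all with orthonormal columns, such that $JV_a$ spans this kernel and $V_{\bar a}=\bar V_a$. Put $Z=\sqrt p\,J^TQ$. The modulus of $\det[Q,\tilde S(z_a)]$ is $\abs{\det Z^TV_a}$ times a function of $\tilde S$. Given $\tilde S$, the matrix $Z$ is thus a rescaled $m^2\times m$ corner of a Haar matrix, reweighted by
\begin{equation}\label{tilt}
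\prod_{a\text{ odd}}\abs{\det Z^TV_a}^2 .
\end{equation}
Let $L_a=V_a(Z^TV_a)^{-1}$. The vector $\sqrt p\,JL_a\alpha_a$ lies in $\ker\tilde S(z_a)^*$, and $Q^T$ maps it to $\alpha_a$. It is therefore a left eigenvector of $S$, and \eqref{small} gives
\begin{equation}\label{gformula}
2g_{z_a}^2=(1+o_P(1))\,\norm{(Z^TV_a)^{-1}\alpha_a}^{-2}.
\end{equation}

The pair $(V,\alpha)$ ranges over a fixed compact set, so any subsequence has a further one along which it converges in distribution. Rescaled Haar corners of fixed size converge to Gaussian matrices, with all moments. The Gaussian mean of \eqref{tilt} is a continuous function of $V$, and it is positive because each factor is a nonzero polynomial in $Z$. Hence $(V,\alpha,Z)$ converges along the subsequence. In the limit, the law of $Z$ given $(V,\alpha)$ is Gaussian reweighted by \eqref{tilt}. We work with this limit from now on.

\emph{Step 3: the kernels are orthogonal.} By Step~1, almost surely $(L_a\alpha_a)^*(L_b\alpha_b)=0$ for $a\ne b$. The conditional density of $Z$ is positive almost everywhere. For almost every $(V,\alpha)$, this relation is therefore an identity between rational functions of $Z$. Replacing $Z$ by $ZK^{-T}$, with $K$ real and invertible, replaces $L_a$ by $L_aK$. By continuity,
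\[
(K\alpha_a)^*L_a^*L_b\,(K\alpha_b)=0\qquad\text{for all real }m\times m\text{ matrices }K .
\]
The real and imaginary parts of the $\alpha_a$ with $a$ odd form a basis of $\mathbb R^m$. So the vectors $K\alpha_a$ with $a$ odd can be prescribed arbitrarily in $\mathbb C^m$. If $b\notin\{a,\bar a\}$, this gives $L_a^*L_b=0$. If $b=\bar a$, it gives $\zeta^TL_b^TL_b\zeta=0$ for all $\zeta\in\mathbb C^m$, and the symmetric matrix $L_b^TL_b=L_a^*L_b$ again vanishes. Thus $V_a^*V_b=0$ whenever $a\ne b$.

\emph{Step 4: the limit law.} Before reweighting, Step~3 shows that the matrices $Z^TV_a$ with $a$ odd are independent, with independent standard circular complex Gaussian entries. The weight \eqref{tilt} factorizes, so they remain independent and unitarily invariant. We may therefore replace $\alpha_a$ by $e_1$ in \eqref{gformula}.

The quantity $\norm{(Z^TV_a)^{-1}e_1}^{-2}$ is the squared distance from the first row to the span of the other rows. Before reweighting, it is standard exponential and independent of those rows. Since $\abs{\det Z^TV_a}^2$ is this quantity times a function of the other rows, its density after reweighting is $se^{-s}$. The limit does not depend on the subsequence, and the lemma follows. \qed

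\section{Expression for the average of determinants}\label{app:det}

Let $X,Y$ be independent Gaussian matrices of order $N$, and let $m=2k$ and $p=N+m$. We show that
\begin{equation}\label{average}
\Van(z)\,E\prod_{a=1}^m\det(z_aX-Y)=\frac{\prod_{j=1}^k(p-2j)!^2}{(p-2)!^k}\,\Pf\bigl[(z_b-z_a)(1+z_az_b)^{p-2}\bigr].
\end{equation}

For a partition $\mu$, let $\pi_\mu$ be the irreducible polynomial representation of $GL_N$, and $s_\mu$ its character. Call $\mu$ even if all its parts are even. We use two known facts. First, the average $\Pi_\mu$ of $\pi_\mu$ over the orthogonal group is a projection, of rank one if $\mu$ is even and zero otherwise \citep[Section VII.3]{M}. Second, for even $\mu$,
\[
e_\mu:=E\,s_\mu(X)=\prod_{i=1}^N\prod_{j=1}^{\mu_i/2}(N-i+2j-1)
\]
\citep{SK}.

By the dual Cauchy identity, the expectation in \eqref{average} equals
\[
\sum_\mu(-1)^{\abs\mu}s_{\mu'}(z)\operatorname{tr}\Bigl(E\bigl[\det(Y)^m\pi_\mu(Y^{-1})\bigr]\,E\bigl[\pi_\mu(X)\bigr]\Bigr).
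\]
The sum runs over partitions with at most $N$ parts, each at most $m$, and $\mu'$ is the conjugate partition. Both expectations are unchanged by multiplication by $\Pi_\mu$ on either side, so they are multiples of $\Pi_\mu$. Their traces are $e_{\mu^c}$ and $e_\mu$, where $\mu^c_i=m-\mu_{N+1-i}$. The sum therefore reduces to $\sum_{\mu\text{ even}}e_\mu e_{\mu^c}s_{\mu'}(z)$.

For even $\mu$, write $\mu'=(\nu_1,\nu_1,\dots,\nu_k,\nu_k)$ and $t_j=\nu_j+2(k-j)$. The sequences $t_1>\dots>t_k$ obtained in this way are exactly those in $\{0,\dots,p-2\}$ with gaps of at least two. Multiplying along columns gives
\[
e_\mu=\prod_{j=1}^k\frac{(p-2j)!}{(p-2-t_j)!},\qquad e_{\mu^c}=\prod_{j=1}^k\frac{(p-2j)!}{t_j!}.
\]
With $f_t=(z_1^t,\dots,z_m^t)^T$, we also have $\Van(z)s_{\mu'}(z)=\det[f_{t_k},f_{t_k+1},\dots,f_{t_1},f_{t_1+1}]$. The left side of \eqref{average} is thus the constant on the right, multiplied by
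\[
\sum_{t_1>\dots>t_k}\ \prod_{j=1}^k\binom{p-2}{t_j}\det[f_{t_k},f_{t_k+1},\dots,f_{t_1},f_{t_1+1}].
\]
Sequences with a gap of one may be included, since their determinants vanish. This sum is the expansion of the Pfaffian of $\sum_t\binom{p-2}t(f_tf_{t+1}^T-f_{t+1}f_t^T)$, which is the matrix in \eqref{average}. \qed

\end{document}
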